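\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}
\usepackage[margin=27mm]{geometry}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\E}{{\rm E}}
\newcommand{\CV}{{\rm CV}}
\newcommand{\IC}{{\rm SubIC}}

\begin{document}

\title{Information criteria for non-normalized models\\ without regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information criteria NCIC and SMIC estimate the expected discrepancy of a non-normalized model fitted by noise contrastive estimation (NCE) or score matching.
Their unbiasedness is a first-order asymptotic statement, and it needs a smooth, identifiable model with a nonsingular Hessian.
We construct a criterion for the same target that applies to every model and every estimator satisfying a moment condition.
It substitutes draws from a reference distribution for held-out observations and extrapolates to zero substitutions.
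If the data density is at least $\kappa$ times the reference density, the bias at sample size $N$ decays like $\exp\{-c(\kappa N)^{1/3}\}$, with an absolute constant $c$.
In regular models the criterion can be tuned to agree asymptotically with NCIC or SMIC.
We also determine the minimax trade-off between bias and variance, up to constants in the exponent, and show that the proposed family attains it.
\end{abstract}

\section{Introduction}

A non-normalized model specifies a density $p(x\mid\theta)\propto\widetilde p(x\mid\theta)$ whose proportionality constant is too expensive to evaluate.
Markov random fields, truncated graphical models and energy-based networks are of this kind.
Noise contrastive estimation \citep[NCE;][]{Gutmann} and score matching \citep{SM} fit them by minimizing an empirical discrepancy that avoids this evaluation.
\citet{MUH} carried the argument of \citet{Akaike} over to the two methods and obtained the criteria NCIC and SMIC.
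Their main result (Lemmas 2 and 4 there) evaluates the bias of the training discrepancy through a limit distribution.
It concerns the exact minimizer in a smooth, identifiable model of fixed dimension with a nonsingular Hessian, and it gives no bound on the remaining bias.
They left singular mixtures, nonsmooth models, regularized estimators and noise generated by Markov chain Monte Carlo (MCMC) as future work.

Other work improves either the order of such results or their scope.
For smooth likelihood models, \citet{YF} reach any fixed order of unbiasedness by combining the leave-one-out through leave-$k$-out criteria.
This is the closest predecessor of our construction, and it relies on an asymptotic expansion in the sample size.
Outside regular models, \citet{Watanabe} and \citet{Iba} give asymptotically unbiased criteria for posterior-based prediction, and \citet{Ninomiya} treat the LASSO in generalized linear models.
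\citet{Mitchell} allow boundaries and singularities, with a correction that depends on the unknown parameter.
For non-normalized models, \citet{Bian} obtain consistent selection among nested regular models, which is a different goal.
We know of no earlier criterion whose bias is controlled to all orders for arbitrary estimators.

In this study, we give such a criterion, the Substitution Information Criterion (SubIC).
Let $d(\hat\xi)$ be the discrepancy of the fitted model and let $\sigma$ be the standard deviation of $Nd(\hat\xi)$.
Suppose that the data distribution $q$ satisfies $q\ge\kappa r$ for a distribution $r$ from which we can sample.
Then, for every model, every estimator and every $k$ with $k^3\le\kappa N$,
\[
\left|\E(\IC_k)-N\E\{d(\hat\xi)\}\right|\le 13\,\sigma\left(\frac{ek^3}{\kappa N}\right)^{k/2}
\]
under a moment condition (Theorem~\ref{th_main}).
In regular models, $\IC_k$ differs from ${\rm NCIC}_1$ or SMIC by $o_p(1)$ whenever $k=o(N^{1/3})$ (Theorem~\ref{th_reg}).
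Next, consider all criteria with root mean square at most $NV$, where $N\le V\le e^{\kappa N}$.
For bounded losses, their minimax bias is
\[
N\exp\left\{-\Theta\left((\kappa N)^{1/3}(\log V)^{2/3}\right)\right\},
\]
and a member of the SubIC family attains it (Theorem~\ref{th_minimax}).
Thus the exponent $1/3$ cannot be improved at polynomial variance.
Finally, unbiasedness to all orders is possible for every density $q$ without a known $r$ (Theorem~\ref{th_unknown}).

Several ideas come from other fields.
Adding artificial contamination and extrapolating it away is the principle of simulation-extrapolation \citep{Cook}.
Hiding artificial points among real ones underlies sample amplification \citep{Axelrod}, which \citet{Feldman} apply to data-dependent probability estimation, and the privacy blanket of \citet{Balle}.
Our weights form a polynomial with small coefficients and a zero of high order, of the kind studied by \citet{BEK}.
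The lower bound combines the secret sharing scheme of \citet{Shamir} with the subarc method of \citet{BE}.
Complex-analytic arguments of this type give the same exponents $1/3$ and $2/3$ in population recovery \citep{PSW,DOS}.

Section 2 recalls NCIC and SMIC.
Section 3 defines SubIC and bounds its bias, and Section 4 compares it with NCIC and SMIC.
Section 5 proves optimality.
Section 6 treats an unknown reference distribution and dependent noise, and Section 7 concludes.

\section{Information criteria for NCE and score matching}\label{sec_review}

Let $x_1,\dots,x_N$ be i.i.d.\ from $q$, and let $y_1,\dots,y_M$ be an independent i.i.d.\ sample from a noise density $n$.
NCE writes $p(x\mid\xi)=e^c\widetilde p(x\mid\theta)$ with $\xi=(\theta,c)$ and uses the losses
\[
\rho_d(x,\xi)=\log\left\{1+\frac{Mn(x)}{Np(x\mid\xi)}\right\},\qquad
\rho_n(y,\xi)=\log\left\{1+\frac{Np(y\mid\xi)}{Mn(y)}\right\}.
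\]
Score matching has $\xi=\theta$ and
\[
\rho_d(x,\xi)=2\Delta_x\log\widetilde p(x\mid\theta)+\|\nabla_x\log\widetilde p(x\mid\theta)\|^2,\qquad\rho_n=0,
\]
or the corresponding loss for non-negative data.
In this case we set $M=N$, and the noise plays no role.
For both methods, the objective function and the discrepancy are
\[
L(\xi)=\sum_{t=1}^N\rho_d(x_t,\xi)+\sum_{t=1}^M\rho_n(y_t,\xi),\qquad
d(\xi)=\E_q\{\rho_d(x,\xi)\}+\frac MN\E_n\{\rho_n(y,\xi)\}.
\]
An information criterion for an estimator $\hat\xi$ is an estimator of $N\E\{d(\hat\xi)\}$.

Suppose that $\hat\xi$ minimizes $L$ and that the losses are smooth.
Put $g_d(x)=\nabla_\xi\rho_d(x,\hat\xi)$ and $g_n(y)=\nabla_\xi\rho_n(y,\hat\xi)$.
Let $\Sigma_d$ and $\Sigma_n$ be the empirical covariance matrices of the $g_d(x_t)$ and the $g_n(y_t)$, with denominators $N$ and $M$.
The criteria ${\rm NCIC}_1$ and SMIC of \citet{MUH} both take the form
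\begin{align}
L(\hat\xi)+{\rm tr}(\hat I\hat J^{-1}),\qquad \hat I=N\Sigma_d+M\Sigma_n,\qquad\hat J=\nabla^2L(\hat\xi),\label{ncic}
\end{align}
where a common normalization of $\hat I$ and $\hat J$ has been cancelled.

\section{Information criteria for arbitrary estimators (SubIC)}\label{sec_main}

\subsection{Setting and assumptions}

From now on, $\hat\xi$ is any measurable function of the data, the noise and an independent random seed.
It may be a penalized minimizer, a local minimizer or the output of stochastic gradient descent.
The parameter space is any measurable space, and the losses are jointly measurable.
All of these may depend on $N$ and $M$.

We choose a reference distribution $r$ on the sample space and put
\[
\bar d(\xi)=\E_q|\rho_d(x,\xi)|+\frac MN\E_n|\rho_n(y,\xi)|.
\]
There are two assumptions.
\begin{itemize}
\item[(C1)] $r$ is absolutely continuous with respect to $q$, and $\chi^2=\E_q\{({\rm d}r/{\rm d}q-1)^2\}$ is finite.
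\item[(C2)] $\E\{\bar d(\hat\xi)^2\}$ is finite.
\end{itemize}
If $q\ge\kappa r$ for some $\kappa>0$, then (C1) holds with $\chi^2\le1/\kappa$.
For example, $r$ may be uniform on a closed ball where $q$ is continuous and positive.
For discrete data it may be a point mass at any value of positive probability.

Assumption (C2) holds when the losses have integrable envelopes, as required in conditions (N4) and (S3) of \citet{MUH}.
None of their other conditions is used.
We write
\[
\Psi=Nd(\hat\xi),\qquad\sigma^2={\rm Var}(\Psi).
\]
With fixed integrable envelopes and bounded $M/N$, we have $\sigma=O(N)$.

\subsection{Bias evaluation}

Ordinary cross-validation fits the model to fewer than $N$ points.
For an arbitrary estimator, such fits carry no information about its behavior at sample size $N$.
We therefore fill the vacated positions with artificial points.

Draw $u_1,u_2,\dots$ from $r$ and one more noise point $y_0$ from $n$, all independently.
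For $1\le j\le N$, let $\mathbf t=(t_1,\dots,t_j;\tau)$ consist of distinct indices $t_i\in\{1,\dots,N\}$ and an index $\tau\in\{1,\dots,M\}$.
Let $\hat\xi_{\mathbf t}$ be the estimate obtained after substituting $u_i$ for $x_{t_i}$ $(i=1,\dots,j)$ and $y_0$ for $y_\tau$.
Define
\begin{align}
\ell_{\mathbf t}(\xi)=N\rho_d(x_{t_1},\xi)+M\rho_n(y_\tau,\xi),\qquad
\CV_j=\E_*\{\ell_{\mathbf t}(\hat\xi_{\mathbf t})\},\label{cv}
\end{align}
where $\E_*$ is the uniform average over $\mathbf t$.

The effect of substitution has an exact expansion in the orthogonal $U$-statistics of \citet{Hoeffding}.
Put $h={\rm d}r/{\rm d}q-1$ and
\[
U_s=\binom Ns^{-1}\sum_{A\subset\{1,\dots,N\},\,|A|=s}\ \prod_{t\in A}h(x_t),\qquad U_0=1.
\]

\begin{Lemma}\label{lem_exp}
Under (C1) and (C2),
\[
\E(\CV_j)=\sum_{s=0}^j\binom js\E(\Psi U_s).
\]
Moreover, $U_0,\dots,U_N$ are orthogonal, and $\E(U_s^2)=\chi^{2s}/\binom Ns$.
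\end{Lemma}
\begin{proof}
Fix $\mathbf t$.
The modified sample is independent of $(x_{t_1},y_\tau)$.
Its law has density $\prod_{i\le j}\{1+h(x_{t_i})\}$ with respect to the law of the original sample.
Hence
\[
\E\{\ell_{\mathbf t}(\hat\xi_{\mathbf t})\}=N\E\{d(\hat\xi_{\mathbf t})\}=\E\left[\Psi\prod_{i=1}^j\{1+h(x_{t_i})\}\right].
\]
The same computation with absolute losses, followed by the Cauchy--Schwarz inequality, shows that these expectations exist.
Expanding the product gives $\binom js$ terms of degree $s$, and each has average $U_s$ under $\E_*$.
This proves the expansion.
Since $\E_q(h)=0$, the products $\prod_{t\in A}h(x_t)$ are orthogonal for distinct $A$, and their second moments are $\chi^{2|A|}$.
The last assertion follows.
\end{proof}

The term $s=0$ is the target $\E(\Psi)$.
We remove the next terms by a linear combination over $j$.

\begin{Lemma}\label{lem_bias}
Assume (C1) and (C2).
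Let $J\le N$, and suppose that $1-\sum_{j=1}^Jw_jz^j$ has a zero of order at least $K\ge1$ at $z=1$.
If $\mu=\chi^2J^2/N\le K$, then
\[
\left|\sum_{j=1}^Jw_j\E(\CV_j)-\E(\Psi)\right|\le\sigma\|w\|_1\left(\frac{e\mu}K\right)^{K/2}.
\]
\end{Lemma}
\begin{proof}
Put $c_s=\sum_jw_j\binom js$.
The zero at $z=1$ gives $c_0=1$ and $c_s=0$ for $1\le s<K$.
By Lemma~\ref{lem_exp}, the difference on the left equals ${\rm Cov}(\Psi,\sum_{s=K}^Jc_sU_s)$.
We have
\[
|c_s|\le\|w\|_1\binom Js,\qquad\binom Js\Big/\binom Ns\le\left(\frac JN\right)^s,\qquad\binom Js\le\frac{J^s}{s!}.
\]
Thus, by orthogonality,
\[
{\rm Var}\left(\sum_{s=K}^Jc_sU_s\right)\le\|w\|_1^2\sum_{s\ge K}\frac{\mu^s}{s!}
\le\|w\|_1^2\left(\frac\mu K\right)^K\sum_{s\ge0}\frac{K^s}{s!}
=\|w\|_1^2\left(\frac{e\mu}K\right)^K.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The nodes $j=1,\dots,K$ give $\|w\|_1=2^K-1$.
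Quadratically spaced nodes keep this norm bounded.
For $k\ge1$, define
\begin{align}
w_{1+i^2}=\prod_{0\le l<k,\ l\ne i}\frac{1+l^2}{l^2-i^2}\qquad(i=0,\dots,k-1),\label{weights}
\end{align}
set $w_j=0$ for all other $j$, and put $Q_k(z)=1-\sum_jw_jz^j$.

\begin{Lemma}\label{lem_w}
The polynomial $Q_k$ has degree at most $k^2$ and a zero of order at least $k$ at $z=1$.
Also, $|w_j|\le8/j$ and $\|w\|_1\le\cosh\pi<12$.
\end{Lemma}
\begin{proof}
The numbers \eqref{weights} are the values at zero of the Lagrange basis polynomials for the nodes $1+i^2\le k^2$.
So $\sum_jw_jf(j)=f(0)$ for every polynomial $f$ of degree less than $k$.
Taking $f(j)=\binom js$ gives the order of the zero.

Euler's product formula gives
\[
\lambda:=\prod_{l\ge1}(1+l^{-2})=\frac{\sinh\pi}\pi<4,\qquad
\prod_{l\ge1,\ l\ne i}\left|1-\frac{i^2}{l^2}\right|=\frac12\quad(i\ge1).
\]
Extending the product \eqref{weights} to all $l\ge k$ adds only factors larger than one.
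Hence $|w_1|\le\lambda$, and for $i\ge1$,
\[
|w_{1+i^2}|\le\frac1{i^2}\cdot\frac{2\lambda}{1+i^{-2}}=\frac{2\lambda}{1+i^2}.
\]
Finally, $\|w\|_1\le\lambda\sum_{i\in\mathbb Z}(1+i^2)^{-1}=\lambda\pi\coth\pi=\cosh\pi$.
\end{proof}

\subsection{Substitution Information Criterion (SubIC)}

With the weights \eqref{weights}, we propose
\begin{align}
\IC_k=\sum_jw_j\CV_j=L(\hat\xi)+\sum_jw_j\E_*\{\ell_{\mathbf t}(\hat\xi_{\mathbf t})-\ell_{\mathbf t}(\hat\xi)\}.\label{subic}
\end{align}
The two forms agree because $\E_*(\ell_{\mathbf t})=L$ and $\sum_jw_j=1$.
The first three members are
\[
\CV_1,\qquad2\CV_1-\CV_2,\qquad\tfrac52\CV_1-\tfrac53\CV_2+\tfrac16\CV_5.
\]
The extrapolation can also be repeated.
For an integer $a\ge1$, write $Q_k(z)^a=1-\sum_jw_j^{(a)}z^j$ and define
\[
\IC_{k,a}=\sum_jw_j^{(a)}\CV_j,
\]
so that $\IC_{k,1}=\IC_k$.

\begin{Theorem}\label{th_main}
Assume (C1) and (C2).
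If $ak^2\le N$ and $\chi^2ak^3\le N$, then
\[
\left|\E(\IC_{k,a})-N\E\{d(\hat\xi)\}\right|\le\sigma\left\{13\left(\frac{e\chi^2ak^3}N\right)^{k/2}\right\}^a.
\]
In particular, if $q\ge\kappa r$ and $1\le k\le(\kappa N)^{1/3}/e$, the absolute bias of $\IC_k$ is at most $13\sigma e^{-k}$.
\end{Theorem}
\begin{proof}
By Lemma~\ref{lem_w}, $Q_k^a$ has degree at most $ak^2$ and a zero of order at least $ak$ at $z=1$.
The sum of the absolute coefficients of a polynomial is submultiplicative, so $\|w^{(a)}\|_1\le13^a$.
Apply Lemma~\ref{lem_bias} with $J=ak^2$ and $K=ak$.
For the last assertion, take $a=1$ and note that $e\chi^2k^3/N\le e^{-2}$.
\end{proof}

The model, its dimension, the estimator and $M$ enter the bound only through $\sigma$.
Thus Theorem~\ref{th_main} covers overfitted mixtures, nonsmooth energies, the LASSO and neural networks, whenever (C2) holds.
For fixed $k$ and $\chi^2$, the bias is $O(\sigma N^{-k/2})$.
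Neither $\chi^2$ nor $\kappa$ needs to be known: for any sequence $k=o(N^{1/3})$, the bias is eventually at most $13\sigma e^{-k}$.

Raising $k$ does not make the extrapolation unstable.
By Lemma~\ref{lem_w} and Minkowski's inequality, the root mean squared error of $\IC_k$ is at most 12 times the largest root mean squared error of the $\CV_j$ involved.

The average $\E_*$ in \eqref{cv} may be replaced by an average over any number of uniformly drawn tuples.
This adds Monte Carlo variance but does not change the expectation.
Hence the bias bound for $\IC_k$ already holds with $k$ refits.

\section{Relationship with NCIC and SMIC}

In this section, we show that SubIC reduces to \eqref{ncic} in regular models, in analogy with the result of \citet{Stone} for cross-validation.
The model, $q$, $n$, $r$ and the ratio $M/N=\nu$ are fixed.
We use the following conditions.
\begin{itemize}
\item[(R1)] The estimator minimizes the objective function over a compact set $\Xi\subset\mathbb R^m$.
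The function $d$ has a unique minimizer $\xi^*$, which is interior, and $\nabla^2d(\xi^*)$ is nonsingular.
\item[(R2)] The losses are twice continuously differentiable in $\xi$.
The losses and their Hessians are bounded in norm by functions $b_d$ and $b_n$ with $\E_q(b_d)<\infty$ and $\E_n(b_n)<\infty$.
Their gradients at $\xi^*$ are square integrable under $q$ and $n$, respectively.
\end{itemize}
These are the conditions of \citet{MUH} without third derivatives, and with the requirements on $\xi^*$ made explicit.

\begin{Theorem}\label{th_reg}
Assume (R1), (R2) and $q\ge\kappa r$ for some $\kappa>0$.
If $k=o(N^{1/3})$, then
\[
\IC_k=L(\hat\xi)+{\rm tr}(\hat I\hat J^{-1})+o_p(1).
\]
\end{Theorem}
\begin{proof}
All $o_p$ and $O_p$ terms below are uniform in $j\le J=k^2$ and in $\mathbf t$.
We make the substitution in two stages.
Let $L^\circ$ and $\xi^\circ$ be the objective function and the estimate after only $x_{t_2},\dots,x_{t_j}$ have been replaced.
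Let $L'$ and $\xi'=\hat\xi_{\mathbf t}$ be those after $x_{t_1}$ and $y_\tau$ have been replaced as well.

\emph{Preliminary bounds.}
For every $R>0$, the sum of $b_d$ over any $J$ data points is at most $JR+\sum_tb_d(x_t)1\{b_d(x_t)>R\}$.
Since $J=o(N)$, the largest such sum is $o_p(N)$.
Similarly, $\max_{0\le t\le M}b_n(y_t)=o_p(N)$.
Also, $\sum_{i\le J}b_d(u_i)=O_p(J)$ because $r\le q/\kappa$.
Thus $L^\circ$ and $L'$ differ from $L$ by $o_p(N)$, in value and in Hessian, uniformly on $\Xi$.

The uniform law of large numbers and (R1) now show that $\hat\xi$, $\xi^\circ$ and $\xi'$ all equal $\xi^*+o_p(1)$.
With probability tending to one, they are all stationary points.
On the segments joining them, the three objective functions have Hessians $\hat J+o_p(N)$, and $\hat J^{-1}=O_p(1/N)$.
Since $\nabla L(\xi^*)=O_p(\sqrt N)$, it follows that $\hat\xi-\xi^*=O_p(N^{-1/2})$.

We have $\|g_d(x)\|\le\|\nabla_\xi\rho_d(x,\xi^*)\|+b_d(x)\|\hat\xi-\xi^*\|$ and
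\begin{align}
\frac1N\sum_tb_d(x_t)^2\le\max_tb_d(x_t)\cdot\frac1N\sum_tb_d(x_t)=o_p(N),\label{bsq}
\end{align}
and likewise for the noise.
Using also the strong law of large numbers for the $u_i$, we see that
\begin{align}
\frac1N\sum_{t=1}^N\|g_d(x_t)\|^2,\qquad\frac1M\sum_{t=1}^M\|g_n(y_t)\|^2,\qquad\|g_n(y_0)\|,\qquad\sup_j\frac1j\sum_{i\le j}\|g_d(u_i)\|\label{gb}
\end{align}
are all $O_p(1)$.

\emph{First stage.}
Put $\delta=\xi^\circ-\hat\xi$.
Since $\nabla L^\circ(\hat\xi)=\sum_{i=2}^j\{g_d(u_i)-g_d(x_{t_i})\}$, \eqref{gb} gives $\E_*\|\delta\|^2=O_p(j^2/N^2)$.
Given $t_2,\dots,t_j$, the point $\xi^\circ$ is fixed, and the average of $\ell_{\mathbf t}$ over $(t_1,\tau)$ is
\[
\widetilde L=L+\frac{j-1}{N-j+1}\sum_{t=1}^N\rho_d(x_t,\cdot)-\frac N{N-j+1}\sum_{i=2}^j\rho_d(x_{t_i},\cdot).
\]
This function has Hessian $O_p(N)$, and $\E_*\|\nabla\widetilde L(\hat\xi)\|^2=O_p(j^2)$.
By Taylor's theorem,
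\begin{align}
\E_*\{\ell_{\mathbf t}(\xi^\circ)-\ell_{\mathbf t}(\hat\xi)\}=\E_*\{\widetilde L(\xi^\circ)-\widetilde L(\hat\xi)\}=O_p(j^2/N).\label{stage1}
\end{align}

\emph{Second stage.}
Define
\begin{align*}
G&=\nabla(L'-L^\circ)(\hat\xi)=g_d(u_1)+g_n(y_0)-g_d(x_{t_1})-g_n(y_\tau),\\
W&=\nabla\ell_{\mathbf t}(\hat\xi)/N=g_d(x_{t_1})+\nu g_n(y_\tau).
\end{align*}
Both have mean square $O_p(1)$ under $\E_*$.
Let $G^\circ$ and $W^\circ$ be the same gradients evaluated at $\xi^\circ$.
They differ from $G$ and $W$ by $O(b\|\delta\|)$, where
\[
b=b_d(u_1)+b_n(y_0)+b_d(x_{t_1})+b_n(y_\tau)=o_p(N).
\]
Averaging first over $(t_1,\tau)$ and using \eqref{bsq}, we get $\E_*(b^2\|\delta\|^2)=o_p(j^2/N)$.

Stationarity gives $\xi'-\xi^\circ=-\{\hat J^{-1}+o_p(1/N)\}G^\circ$.
The Hessian of $\ell_{\mathbf t}$ is $O(Nb)=o_p(N^2)$, so
\[
\ell_{\mathbf t}(\xi')-\ell_{\mathbf t}(\xi^\circ)=-N(W^\circ)^\top\hat J^{-1}G^\circ+o_p(1)\left(\|W^\circ\|\|G^\circ\|+\|G^\circ\|^2\right).
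\]
The Cauchy--Schwarz inequality then yields
\begin{align}
\E_*\{\ell_{\mathbf t}(\xi')-\ell_{\mathbf t}(\xi^\circ)\}=-N\E_*(W^\top\hat J^{-1}G)+o_p(1+j^2/N).\label{stage2}
\end{align}
Now $\E_*(W)=\nabla L(\hat\xi)/N=0$, and $t_1$ and $\tau$ are independent and uniform.
Hence $-N\E_*(GW^\top)=N\Sigma_d+M\Sigma_n=\hat I$, and the leading term of \eqref{stage2} is ${\rm tr}(\hat I\hat J^{-1})$.

\emph{Summation.}
By \eqref{stage1} and \eqref{stage2},
\[
\CV_j=L(\hat\xi)+{\rm tr}(\hat I\hat J^{-1})+o_p(1)+O_p(j^2/N).
\]
Lemma~\ref{lem_w} gives $\sum_jw_j=1$, $\|w\|_1<12$ and $\sum_j|w_j|j^2\le8k^3=o(N)$.
The result follows.
\end{proof}

For example, take $k=\lceil N^\gamma\rceil$ with $0<\gamma<1/3$.
In a regular model, SubIC then changes ${\rm NCIC}_1$ or SMIC by only $o_p(1)$, and its bias is $O\{\exp(-N^\gamma)\}$.
This bias bound persists when regularity fails, as long as the losses keep their envelopes.

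\section{Optimal trade-off between bias and variance}

In this section, we show that Theorem~\ref{th_main} is optimal among all criteria, including criteria tailored to the model.

\subsection{Setting and result}

By a \emph{problem} we mean a sample space, distributions $n$ and $r$, a model whose NCE losses with $M=N$ lie in $[0,3]$, and an estimator.
Let $T$ denote a criterion divided by $N$.
It may be any randomized function of the data and the noise.
Define
\[
\mathcal B(N,\kappa,V)=\sup_{\text{problems}}\ \inf_T\ \sup_{q\ge\kappa r}\left|\E(T)-\E\{d(\hat\xi)\}\right|,
\]
where the infimum is over those $T$ with $\E(T^2)\le V^2$ for all $q\ge\kappa r$.
For $V=\infty$, we only require $T$ to be integrable.

\begin{Theorem}\label{th_minimax}
There are absolute constants $c,C,N_0>0$ with the following property.
Let $N\ge N_0$ and $\kappa\le1/8$, and suppose that $\Lambda=\min(\log V,\kappa N)\ge\log N$.
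Then
\[
\exp\left\{-C(\kappa N)^{1/3}\Lambda^{2/3}\right\}\le\mathcal B(N,\kappa,V)\le\exp\left\{-c(\kappa N)^{1/3}\Lambda^{2/3}\right\}.
\]
The upper bound is attained by $\IC_{k,a}/N$, with $k$ and $a$ depending only on $(N,\kappa,V)$.
The lower bound holds already for the exact minimizer of the NCE objective function over a finite set of values of $\xi$.
\end{Theorem}

For fixed $\kappa$ and $V$ a power of $N$, the best possible bias is therefore $\exp\{-\Theta(N^{1/3}\log^{2/3}N)\}$.
In the worst case, an exponentially small bias requires an exponentially large variance.
Taking $\kappa=(\log N)/N$ and $V=\infty$ gives the lower bound $N^{-C}$.
So some restriction on $q$ is necessary for unbiasedness to all orders to hold uniformly.

\subsection{A least favorable model}

Put
\[
i_0=\lceil2\kappa N\rceil,\qquad\eta=\frac1{8N^2},\qquad\pi_\alpha(i)=\binom Ni\alpha^i(1-\alpha)^{N-i}.
\]
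Under the assumptions of Theorem~\ref{th_minimax}, $i_0\le\min(3\kappa N,N/3)$ if $N_0$ is large.

\begin{Lemma}\label{lem_model}
For every $\epsilon_0>0$, there is a problem with a finite parameter set, in which $\hat\xi$ minimizes $L$, with the following property.
If $T$ satisfies the moment constraint and has worst-case absolute bias $\epsilon_T$, then there are real numbers $\gamma_0,\dots,\gamma_{i_0}$ such that, for all $\alpha\in[\kappa,1)$,
\begin{align}
\left|\sum_{i=0}^{i_0}\gamma_i\pi_\alpha(i)-\eta\alpha\pi_\alpha(i_0)\right|\le\epsilon_T+\epsilon_0,\qquad
\sum_{i=0}^{i_0}|\gamma_i|\pi_\alpha(i)\le V.\label{red}
\end{align}
\end{Lemma}
\begin{proof}
\emph{The model.}
Let $P>N$ be a prime, let $\mathbb F$ be the field with $P$ elements, and put $l=N-i_0$.
The sample space is $\{o\}\cup\mathbb F^2$.
The noise is uniform on it, and $r$ is the point mass at $o$.
The parameter is a set $S\subset\mathbb F^2$ with $1\le|S|\le N$.

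If $S$ consists of $l$ points with distinct first coordinates, it lies on the graph of a unique polynomial of degree at most $l-1$.
When the coefficient of degree $l-1$ is $+1$ or $-1$, let $\beta(S)$ be that sign.
In all other cases, let $\beta(S)=0$.
Define
\[
\rho_d(o,S)=2+\eta\beta(S),\qquad\rho_d(x,S)=2-\frac{1\{x\in S\}}{\sqrt{|S|}}\quad(x\in\mathbb F^2).
\]
This is the NCE loss of $p(x\mid S)=n(x)/\{e^{\rho_d(x,S)}-1\}$.
The other loss is $\rho_n=\varphi(\rho_d)$, where $\varphi(v)=-\log(1-e^{-v})$ is decreasing.
Both lie in $[0,3]$.
Let $\hat S$ minimize $L$, with any fixed rule for ties.

\emph{The priors.}
For a polynomial $f$ over $\mathbb F$, let $q_{\alpha,f}$ put mass $\alpha$ at $o$ and spread the rest uniformly on the graph of $f$.
Then $q_{\alpha,f}\ge\kappa r$ for $\alpha\ge\kappa$.
Let $\E_\pm$ denote expectation when $f$ has degree $l-1$, leading coefficient $\pm1$ and independent uniform lower coefficients.

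Let $I$ be the number of data points equal to $o$.
It has law $\pi_\alpha$, and the conditional law of the sample given $I$ does not depend on $\alpha$.
Put
\[
\gamma_i=\tfrac12\{\E_+(T\mid I=i)-\E_-(T\mid I=i)\}.
\]
Under either prior, the values of $f$ at $l-1$ or fewer distinct points are independent and uniform.
Hence the two conditional laws of the sample coincide for $i>i_0$, and $\gamma_i=0$ for those $i$.
It follows that
\[
\tfrac12(\E_+T-\E_-T)=\sum_{i\le i_0}\gamma_i\pi_\alpha(i),\qquad
\sum_{i\le i_0}|\gamma_i|\pi_\alpha(i)\le\tfrac12(\E_+|T|+\E_-|T|)\le V.
\]

\emph{The target.}
Let $X$ be the set of data points in $\mathbb F^2$.
Outside an event of probability $O(N^2/P)$, these $N-I$ points have distinct first coordinates, and no noise point belongs to $X\cup\{o\}$.
Suppose that this holds and that $I<N$.
The noise part of $L(S)$ is then at least $N\varphi(2)$, with equality at $S=X$.
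The data part is
\[
2N+I\eta\beta(S)-|S\cap X|/\sqrt{|S|}.
\]
If $S\ne X$, then $S$ either omits a point of $X$ or strictly contains $X$.
Thus
\[
\frac{|S\cap X|^2}{|S|}\le\max\left(|X|-1,\frac{|X|^2}{|X|+1}\right)\le|X|-\frac12.
\]
So $|S\cap X|/\sqrt{|S|}$ falls short of $\sqrt{|X|}$ by at least $1/(4\sqrt N)>2N\eta$.
We conclude that $\hat S=X$, and hence $\beta(\hat S)=\pm1\{I=i_0\}$ under the two priors.
On the event $I=N$, the law of $\hat S$ is the same under both priors.

Uniformly in $S$, $f$ and $\alpha$, we have $d(S)=2+\varphi(2)+\eta\alpha\beta(S)+O(N/P)$.
Therefore
\[
\tfrac12\{\E_+d(\hat S)-\E_-d(\hat S)\}=\eta\alpha\pi_\alpha(i_0)+O(N^2/P).
\]
Averaging the bias bound over the priors and taking $P$ large proves \eqref{red}.
\end{proof}

\subsection{Proof of Theorem~\ref{th_minimax}}

We use two classical facts.
\begin{itemize}
\item[(F1)] A real polynomial of degree at most $s$ that is bounded by one on $[-1,1]$ is bounded by $(2|x|)^s$ at every real $x$ with $|x|\ge1$.
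This follows from the extremal property of the Chebyshev polynomials.
\item[(F2)] There is an absolute constant $\omega\in(0,1)$ such that a polynomial bounded by one on $\{|z|\le2\}$ and by $\epsilon\le1$ on $[-1,1]$ is bounded by $\epsilon^\omega$ on $\{|z|\le1\}$.
This is the two-constants theorem for a slit disc \citep[Section 4.3]{Ransford}.
\end{itemize}

\begin{proof}[Proof of the upper bound]
Put
\[
c_0=\frac1{169e^3},\qquad a=\lfloor c_0\Lambda\rfloor,\qquad k=\left\lfloor(c_0\kappa N/a)^{1/3}\right\rfloor.
\]
Since $\log N\le\Lambda\le\kappa N$, both $a$ and $k$ are at least one for large $N_0$.
We have $|\CV_j|\le6N$, so $|\IC_{k,a}|/N\le6\cdot13^a\le e^\Lambda\le V$.
Also, $\sigma\le6N$, $ak^2\le N$ and $e\chi^2ak^3/N\le(13e)^{-2}$.
By Theorem~\ref{th_main}, the absolute bias of $\IC_{k,a}/N$ is at most $6e^{-ak}$.
The bound follows from $ak\ge\frac12a^{2/3}(c_0\kappa N)^{1/3}$.
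\end{proof}

\begin{proof}[Proof of the lower bound]
Take the problem of Lemma~\ref{lem_model} and put $\epsilon=\epsilon_T+\epsilon_0$.
Since $\epsilon_0$ is arbitrary, it suffices to bound $\epsilon$ from below, and we may assume $\epsilon\le1$.
Put $\alpha_0=i_0/N$ and $z_0=(1-\alpha_0)/\alpha_0\in[2,N]$.
Consider the polynomial
\[
\Phi(z)=(1+z_0z)\sum_{i=0}^{i_0}\gamma_i\frac{\binom Ni}{\binom N{i_0}}(z_0z)^{i_0-i}-\eta.
\]
Its degree is at most $i_0+1$.
At $z_*=-1/z_0\in[-1/2,0)$, it takes the value $-\eta$.

For real $v\in[1/2,3/2]$, let $\alpha=1/(1+z_0v)$.
Then $\alpha\ge2\alpha_0/3\ge\kappa$, and
\[
\Phi(v)=\frac{\sum_{i\le i_0}\gamma_i\pi_\alpha(i)}{\alpha\pi_\alpha(i_0)}-\eta.
\]
The inequality $\log(1+x)\le x$ gives
\[
\frac{\pi_\alpha(i_0)}{\pi_{\alpha_0}(i_0)}=v^{-i_0}\{1+\alpha_0(v^{-1}-1)\}^{-N}\ge\exp\{-i_0(v-1)^2/v\}.
\]
Moreover, $1/\alpha\le2N$, and $\pi_{\alpha_0}(i_0)\ge1/(N+1)$ because $i_0$ is a mode of $\pi_{\alpha_0}$.
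With $A=8N^2V$, the two inequalities in \eqref{red} therefore give
\begin{align}
|\Phi(v)|\le4N^2\epsilon\,e^{2i_0(v-1)^2},\qquad
\max_{|z|\le v}|\Phi(z)|\le A\,e^{2i_0(v-1)^2}.\label{Phi}
\end{align}

Apply (F1) to the interval $[1/2,3/2]$, using the first bound in \eqref{Phi}.
This gives
\[
\eta=|\Phi(z_*)|\le6^{i_0+1}\cdot4N^2e^{i_0/2}\epsilon.
\]
Since $i_0\le3\kappa N$ and $\log N\le\kappa N$, we obtain $\epsilon\ge e^{-C\kappa N}$.
This settles the case $\Lambda=\kappa N$.

Now let $\Lambda=\log V<\kappa N$, and put $\delta=\frac14\{\Lambda/(\kappa N)\}^{1/3}\le1/4$.
By \eqref{Phi}, $|\Phi|$ is at most $Ae^{8i_0\delta^2}$ on $\{|z-1|\le2\delta\}$, and at most $\epsilon Ae^{8i_0\delta^2}$ on $[1-\delta,1+\delta]$.
After rescaling, (F2) gives
\[
|\Phi(z)|\le A\vartheta\quad\text{for }|z-1|\le\delta,\qquad\text{where }\vartheta=e^{8i_0\delta^2}\epsilon^\omega.
\]
Thus $|\Phi|\le A$ on the unit circle, and $|\Phi|\le A\min(\vartheta,1)$ on the arc of points whose argument lies in $[-\delta,\delta]$.
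Since $|z_*|\le1/2$, the Poisson kernel at $z_*$ is at least $1/3$.
The arc therefore has harmonic measure at least $\delta/(3\pi)$.
Subharmonicity of $\log|\Phi|$ yields $\eta\le A\vartheta^{\delta/(3\pi)}$, that is,
\[
\omega\log\frac1\epsilon\le8i_0\delta^2+\frac{3\pi}\delta\log\frac A\eta.
\]
Here $\log(A/\eta)=\log(64N^4V)\le6\Lambda$ for $N\ge64$.
Both terms on the right are thus at most an absolute constant times $(\kappa N)^{1/3}\Lambda^{2/3}$.
\end{proof}

\section{Extension to unknown reference distributions and dependent noise}

\subsection{Unknown reference distribution}

If no region of positive density is known, $r$ can be learned from the data.
Let the sample space be a Borel subset of a Euclidean space.
From the first $N_1=\lfloor N/2\rfloor$ observations, form a Gaussian kernel density estimate with bandwidth $1/\log N_1$.
Move any mass outside the sample space to one fixed point inside it, and call the result $\hat r$.
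This last step does not increase the total variation distance to $q$.

We use the theorem of \citet{Devroye}.
For every density $q$ and every $\delta>0$, it gives $c>0$ such that
\begin{align}
\Pr(\|\hat r-q\|_1>\delta)\le e^{-cN}\quad\text{for all large }N.\label{dev}
\end{align}
Define $\CV_j$ by \eqref{cv}, with the $u_i$ drawn from $\hat r$ and with $t_1,\dots,t_j$ restricted to indices larger than $N_1$.

\begin{Theorem}\label{th_unknown}
Suppose that $q$ has a Lebesgue density and that $\sup_\xi\bar d(\xi)\le D$, with $D$ independent of $N$.
Fix $\gamma>0$ and put $a=\lceil\gamma\log_2N\rceil$.
Then, for every estimator and every $s>0$,
\[
\E(\IC_{1,a})=N\E\{d(\hat\xi)\}+O(N^{-s}).
\]
The weights of this criterion satisfy $\|w^{(a)}\|_1\le2N^\gamma$.
\end{Theorem}
\begin{proof}
Since $Q_1(z)=1-z$, the weights are $(-1)^{j-1}\binom aj$, and their norm is less than $2^a\le2N^\gamma$.
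Condition on the first $N_1$ observations and put $N_2=N-N_1$.
Let $\psi$ be the conditional expectation of $\Psi$ given all the data, symmetrized in the last $N_2$ observations.
Then $|\psi|\le DN$.

The modified sample is conditionally independent of $(x_{t_1},y_\tau)$.
Hence the conditional expectation of $\CV_j$ is $\int\psi\,{\rm d}(\hat r^{\otimes j}\otimes q^{\otimes(N_2-j)})$.
For $j=0$, this integral is the conditional expectation of $\Psi$.
By symmetry and the binomial theorem, the conditional bias equals
\[
-\int\psi\,{\rm d}\left\{(q-\hat r)^{\otimes a}\otimes q^{\otimes(N_2-a)}\right\}.
\]
Its absolute value is at most $DN\|\hat r-q\|_1^a$.
By \eqref{dev}, the absolute bias is eventually at most $DN(\delta^a+2^ae^{-cN})$.
Since $\delta^a\le N^{-\gamma\log_2(1/\delta)}$ for $\delta<1$, taking $\delta$ small proves the claim.
\end{proof}

Thus the existence of a density and of integrable envelopes, both already assumed by \citet{MUH}, is enough for unbiasedness to all orders.
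Unlike Theorem~\ref{th_main}, this result is not claimed uniformly in $q$.

\subsection{Dependent and data-driven noise}

In practice the noise density is often fitted to the data, and the noise sample may come from MCMC.
To cover both cases, let $\xi$ record the noise density $n_\xi$ as well as the fitted model.
Regard the generation of the noise as part of the estimator and its random seed.
The NCE discrepancy is then $\E_q\{\rho(x,\xi)\}$, where
\[
\rho(x,\xi)=\rho_d(x,\xi)+\frac MN\int\rho_n(y,\xi)n_\xi(y)\,{\rm d}y.
\]
The proofs of Theorems~\ref{th_main} and \ref{th_unknown} never use the form of the losses.
Both theorems therefore hold with $(\rho,0)$ in place of $(\rho_d,\rho_n)$, provided that each refit repeats the whole procedure.
No condition on the chain used for training is needed.
The integral does not involve $q$, and it may be replaced by any unbiased Monte Carlo estimate.

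\section{Conclusion}

We constructed information criteria for NCE and score matching whose bias has an explicit finite-sample bound without regularity of the model or the estimator.
The family contains criteria that are unbiased to all orders and agree asymptotically with ${\rm NCIC}_1$ and SMIC in regular models.
It also attains the minimax trade-off between bias and variance, up to constants in the exponent.

Some questions remain.
SubIC requires refitting, and $\chi^2$ can be large for high-dimensional data unless $r$ is close to $q$.
We have not studied its numerical performance.
Our results concern estimation of the expected discrepancy, and they do not imply consistent model selection.
Finally, the lower bound uses an NCE model that depends on $N$.
It would be interesting to find its counterpart for score matching, and the optimal trade-off within particular singular families such as mixtures.

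\end{document}
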